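\documentclass[11pt]{article}
\usepackage[utf8]{inputenc}
\usepackage[T1]{fontenc}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm,stmaryrd}
\usepackage[round]{natbib}

\newcommand{\R}{\mathbb{R}}
\newcommand{\g}{\mathfrak{g}}
\newcommand{\SE}{\mathsf{SE}}
\newcommand{\I}{\mathbb{I}}
\newcommand{\V}{\mathbb{V}}
\newcommand{\PP}{\mathbb{P}}
\newcommand{\BB}{\mathbb{B}}
\newcommand{\cB}{\mathcal{B}}
\newcommand{\cC}{\mathcal{C}}
\newcommand{\cD}{\mathcal{D}}
\newcommand{\cF}{\mathcal{F}}
\newcommand{\cH}{\mathcal{H}}
\newcommand{\cL}{\mathcal{L}}
\newcommand{\cM}{\mathcal{M}}
\newcommand{\cR}{\mathcal{R}}
\newcommand{\cS}{\mathcal{S}}
\newcommand{\cT}{\mathcal{T}}
\newcommand{\cX}{\mathcal{X}}
\newcommand{\bo}{\mathcal{O}}
\newcommand{\Df}{\mathsf{D}^{3/2}}
\newcommand{\Am}{A_{\textnormal{mech}}}
\newcommand{\Av}{A_{\textnormal{visc}}}
\newcommand{\Xl}{X_{\textnormal{lo}}}
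\newcommand{\sz}[1]{\llbracket #1\rrbracket}
\newcommand{\ip}[2]{(\!(#1,#2)\!)}
\DeclareMathOperator{\ad}{ad}
\DeclareMathOperator{\dv}{div}
\DeclareMathOperator{\curl}{curl}

\newtheorem{Th}{Theorem}
\newtheorem{Co}{Corollary}
\newtheorem{Prop}{Proposition}
\newtheorem{Lem}{Lemma}
\theoremstyle{definition}
\newtheorem{Def}{Definition}
\theoremstyle{remark}
\newtheorem{Rem}{Remark}

\title{Gait modeling for the perturbed Stokes regime\\ in an unbounded Navier--Stokes fluid}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Kvalheim, Bittner and Revzen proved that a locomotor with small inertia-damping ratio $\epsilon$ obeys, up to an error $\bo(\epsilon^2)$, a reduced model giving its body velocity in terms of its shape, shape velocity and shape acceleration. Their theorem assumes instantaneous linear drag, so the surrounding medium has no dynamics of its own. We remove that assumption for free swimmers. The swimmer translates and rotates in a Navier--Stokes fluid filling the rest of $\R^3$, with no external force. Its shapes form a smooth compact volume-preserving family of arbitrary amplitude, and its prescribed shape trajectory has four bounded derivatives.

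Let $\delta\in[0,1]$ measure the density of the fluid relative to the body. We prove that the reduced model keeps its form, with new coefficients, up to an explicit memory term of order $\delta^{1/2}\epsilon^{3/2}$. Once this term is included the error is $\bo(\epsilon^2)$, uniformly in $\delta$. The bound holds at all times for a swimmer starting from rest, and as $t\to\infty$ for initial velocities up to a small multiple of $1/\epsilon$. It applies to weak solutions with the strong energy inequality, which we show exist. The case $\delta=0$ is the earlier model with Stokes drag. A spherical swimmer shows that the memory term cannot be dropped: models using a fixed finite window of shape history can be accurate to $\bo(\epsilon^2)$ for all swimmers if and only if $\delta=\bo(\epsilon)$.
\end{abstract}

\tableofcontents

\section{Introduction}
This paper concerns swimmers which move by changing their shape, and which are small or slow enough that viscosity dominates inertia. If inertia is discarded altogether, the body velocity is a linear function of the shape velocity, given by the \emph{viscous connection} \citep{SW,KM}. The \emph{perturbed Stokes regime} is the one in which the inertia-damping ratio $\epsilon$ is small and positive.

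\citet{EJ} treated this regime using normally hyperbolic invariant manifolds (NHIMs). \citet{KBR} extended the analysis to noncompact symmetry groups. Their main theorem says that the first correction to the connection is linear in shape acceleration and quadratic in shape velocity, with remainder $\bo(\epsilon^2)$, and they used it to select regressors for data-driven gait models. Higher-order terms for related systems with strong friction were computed by \citet{E} and \citet{GC}. Swimmers with mass in a steady Stokes fluid were studied by \citet{GL} and \citet{IY}. In all of this work the force of the medium is an instantaneous linear function of the velocities.

A swimmer in water is usually about as dense as the water, so the inertia of the fluid is as large as the inertia that these models retain. \citet[Sec.~4.3]{KBR} raise the question of when the dynamics of the fluid begin to matter, and conjecture that for many systems this happens only after $\epsilon$ is large enough to destroy the slow manifold. NHIM theory does not reach this question. The spectrum of the Stokes operator in an exterior domain extends to zero, so there is no gap between fast and slow variables.

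Much is known about fluid inertia from linearized equations and formal expansions. \citet{WA} found the history force on a spherical squirmer in the unsteady Stokes equations, and \citet{KC} expanded the speed of a steady squirmer in the Reynolds number. \citet{R1} used matched asymptotics to obtain the leading history force for general shapes when convection is neglected, and \citet{R2} included convection for the sphere. Rigorous results for the Navier--Stokes equations include steady self-propulsion of a rigid body \citep{G99,NRS}, weak solutions for a deforming body in a container \citep{NTT}, and periodic self-propulsion of a nonrotating body by deformations of small amplitude \citep{GMR}. We know of no earlier proof of a reduced model with inertial corrections for a freely rotating Navier--Stokes swimmer with large deformations.

We prove such a model for smooth, volume-preserving, force-free swimmers in $\R^3$ (Theorem~\ref{th:main}). To first order it has exactly the form found by \citet{KBR}. The next term is a fractional derivative of order $3/2$, transported along the Stokesian motion of the body. After transients, the remaining error is $\bo(\epsilon^2)$ pointwise in time, and it does not grow with time. In \S\ref{sec:coef} we express all coefficients through steady Stokes flows. In \S\ref{sec:compare} we show that the fractional term is unavoidable. The proof of the theorem occupies the appendices.

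\section{Background}\label{sec:back}
The configuration space is $S\times\SE(3)$, with coordinates $(r,g)$. The \emph{shape space} $S$ is a compact manifold, possibly with boundary, and higher derivatives of $r$ are taken in a fixed finite atlas. We write $\xi=\mathring g=g^{-1}\dot g=(v,\omega)\in\g=\mathfrak{se}(3)$ for the \emph{body velocity}, and identify it with the rigid vector field $\xi(y)=v+\omega\times y$. The open ball of radius $k$ about the origin is $\BB_k$.

A \emph{swimmer} consists of the following data.
\begin{enumerate}
\item A compact set $\cB\subset\BB_1$ which is the closure of a nonempty smooth open set and has connected complement.
\item A smooth family $(\Phi_r)_{r\in S}$ of volume-preserving diffeomorphisms of $\R^3$, equal to the identity outside $\BB_1$. In the body frame the swimmer occupies $\cB_r=\Phi_r(\cB)$, the fluid occupies $\cF_r=\R^3\setminus\cB_r$, and the deformation velocity is $b=(\partial_r\Phi_r\cdot\dot r)\circ\Phi_r^{-1}$.
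\item A smooth symmetric positive definite \emph{locked inertia} $\I(r)\colon\g\to\g^*$ and a smooth \emph{local mechanical connection} $\Am(r)$. The scaled body momentum is $p=\I(\xi+\Am\cdot\dot r)$.
\end{enumerate}
The shape trajectory $r\colon\R\to S$ is prescribed, and need not be periodic.

The time derivative in the world frame, written in the body frame, is denoted by $D_t$. On vector fields and on momenta it is
\[
D_tf=\partial_tf+\cL_\xi f,\quad \cL_\xi f=\omega\times f-\xi(y)\cdot\nabla f,\qquad D_tp=\dot p-\ad^*_\xi p .
\]
On rigid fields $\cL_\xi=\ad_\xi$. We scale the viscosity to $1$, the inertia of the body by $\epsilon$, and the density of the fluid by $\mu:=\delta\epsilon$, where $0\le\delta\le1$. Thus $\mu$ is the Reynolds number. Any fixed density ratio is covered, by rescaling $\I$. The equations of motion for $t\geq0$ are
\begin{equation}\label{eq:NS}
\begin{gathered}
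\mu(D_tu+u\cdot\nabla u)=\dv\Sigma,\quad\dv u=0\quad\text{in }\cF_r,\qquad u=\xi+b\quad\text{on }\cB_r,\\
\epsilon\langle D_tp,\nu\rangle=\int_{\partial\cB_r}\Sigma n\cdot\nu\quad\text{for all }\nu\in\g .
\end{gathered}
\end{equation}
Here $u$ is continuous across $\partial\cB_r$ and vanishes at infinity, $\Sigma=2\nabla^su-q\,\mathrm{Id}$ is the stress, $\nabla^s$ is the symmetric gradient, and $n$ points into the fluid. For $\delta>0$, a \emph{solution} is a weak solution satisfying the strong energy inequality (Definition~\ref{def:weak}). For small $\epsilon$, global solutions exist for all initial data of finite energy (Proposition~\ref{prop:exist}).

For $\delta=0$ the fluid can be eliminated, and \eqref{eq:NS} is the ordinary differential equation
\begin{equation}\label{eq:ode}
\epsilon D_tp=-\V(r)(\xi-\xi_0),\qquad\xi_0:=-\Av(r)\cdot\dot r .
\end{equation}
Here $\V$ is the positive definite Stokes resistance and $\Av$ is the \emph{local viscous connection}. For equations of this form, \citet[Thm.~1]{KBR} proved that on an attracting slow manifold
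\begin{equation}\label{eq:KBR}
\mathring g=-\Av(r)\cdot\dot r+\epsilon B(r)\cdot\ddot r+\epsilon G(r)\cdot(\dot r,\dot r)+\bo(\epsilon^2).
\end{equation}

Our extension involves one new operator. Let $g_0(t)$ be a motion with body velocity $\xi_0$, let $D^0_t$ be the corresponding derivative, and put $\gamma_0(t,s)=g_0(t)^{-1}g_0(t-s)$. This is parallel transport for the viscous connection, and is determined by the shape trajectory alone. For a curve $f(t)$ of affine vector fields, bounded together with two derivatives, define
\begin{equation}\label{eq:frac}
\Df f(t)=\frac{3}{4\sqrt\pi}\int_0^\infty\frac{\gamma_0(t,s)_*f(t-s)-f(t)+sD^0_tf(t)}{s^{5/2}}\,ds ,
\end{equation}
where $\gamma_*$ denotes pushforward. The numerator is $\bo(\min(s,s^2))$, so the integral converges. This is the Marchaud derivative of order $3/2$ in the world frame of $g_0$.

\begin{Th}\label{th:main}
Fix a swimmer. There are smooth fields of linear maps $B_\delta(r)$, $Z_\delta(r)$, $H(r)$ and bilinear maps $G_\delta(r)$, with $B_\delta,G_\delta,Z_\delta$ affine in $\delta$, such that for each $K_0>0$ there are $\epsilon_0,c_0,C>0$ with the following property.

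Let $0<\epsilon\le\epsilon_0$ and $0\le\delta\le1$, and let $r\in C^4(\R;S)$ have its first four derivatives bounded by $K_0$. Then every solution of \eqref{eq:NS} with $\delta^{1/2}\|u(0)\|_{L^2}+|\mathring g(0)|\le c_0/\epsilon$ satisfies
\begin{equation}\label{eq:main}
\mathring g=-\Av(r)\cdot\dot r+\epsilon B_\delta(r)\cdot\ddot r+\epsilon G_\delta(r)\cdot(\dot r,\dot r)+\delta^{1/2}\epsilon^{3/2}H(r)\cdot\Df\big(Z_\delta(r)\cdot\dot r\big)+\zeta,
\end{equation}
where $\limsup_{t\to\infty}|\zeta(t)|\le C\epsilon^2$. If $r$ is constant for $t\le0$ and the swimmer and fluid start from rest, then $|\zeta(t)|\le C\epsilon^2$ for every $t\ge0$.
\end{Th}

\begin{Rem}
For $\delta=0$ the term $\delta^{1/2}\|u(0)\|_{L^2}$ is omitted, and \eqref{eq:main} is \eqref{eq:KBR}. Since $C$ is independent of $\delta$, the model \eqref{eq:KBR} with its original coefficients is valid in a Navier--Stokes fluid whenever $\delta=\bo(\epsilon)$.
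\end{Rem}

\section{Determining the Model from Steady Stokes Flows}\label{sec:coef}

\subsection{The mobility problem}
Let $\PP$ be the Leray projection on $\R^3$, and let $K_\sigma$ be the kernel of $e^{\sigma\Delta}\PP$. Define
\[
\cS f=\int_0^\infty K_\sigma*f\,d\sigma,\qquad\cS_2f=\int_0^\infty\sigma K_\sigma*f\,d\sigma .
\]
Thus $\cS f$ is the steady Stokes flow driven by $f$. We use $\cS_2$ only for smooth compactly supported $f$ of mean zero. It then converges by \eqref{eq:kernel} below, and $-\Delta\cS_2f=\cS f$. The \emph{wrench} $[f]\in\g^*$ of $f$ is given by $\langle[f],\nu\rangle=\int f\cdot\nu$. Both $\cS$ and $[\,\cdot\,]$ commute with rigid motions, and hence with $D_t$.

Fix $\chi\in C_c^\infty(\BB_2)$ equal to $1$ near $\overline\BB_1$. For $f$ solenoidal on $\BB_3$, let
\[
\cC f=\curl\Big(\chi(y)\int_0^1sf(sy)\times y\,ds\Big).
\]
This field is solenoidal, is supported in $\BB_2$, and equals $f$ on $\BB_1$. The operator $\cC$ is bounded in each $W^{k,\infty}$ norm. If a field $\phi$ is rigid on $\cB_r$, we denote that rigid field by $\zeta_\phi\in\g$.

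\begin{Lem}\label{lem:mob}
Let $\beta$ be smooth and solenoidal on $\overline\BB_3$, and let $\lambda\in\g^*$. There are a unique $\nu\in\g$ and a smooth field $F$ supported in $\cB_r$ such that
\[
\cS F=\nu+\beta\ \text{ on }\partial\cB_r,\qquad[F]=\lambda .
\]
The map $(F,\nu)=\cM_r(\beta,\lambda)$ can be chosen continuous and linear in $(\beta,\lambda)$ and smooth in $r$, for the $C^\infty$ topologies.
\end{Lem}
\begin{proof}
On solenoidal fields $\phi\in\dot H^1(\R^3)$ which are rigid on $\cB_r$ we have $2\int_{\cF_r}|\nabla^s\phi|^2=\int_{\R^3}|\nabla\phi|^2$. By Lax--Milgram there is a unique $V$, with $V-\cC\beta$ in this space, such that
\[
2\int_{\cF_r}\nabla^sV:\nabla^s\phi=\langle\lambda,\zeta_\phi\rangle\quad\text{for all such }\phi .
\]
Set $\nu=\zeta_{V-\cC\beta}$. Writing $\phi=\cC\zeta_\phi+(\Phi_r)_*\psi$ with $\psi=0$ on $\cB$ turns this into a smooth family of coercive problems on a fixed space. Together with boundary regularity for the Stokes system \citep[Ch.~IV]{G11}, this shows that $V$ and its decaying pressure $q$ are smooth in $(r,y)$ up to the boundary of the fluid.

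Now discard the values of $V$ in the body. Pull $V$ and $q$ back by $\Phi_r$ and extend them smoothly into $\cB$ with a fixed linear operator \citep{See}. The divergence of the extension vanishes to infinite order on $\partial\cB$. It has mean zero on each component of $\cB$, since $\nu+\beta$ has no flux. Remove it with the Bogovskii operator, a right inverse of $\dv$ mapping mean-zero functions in $H^k_0$ to $H^{k+1}_0$ for all $k$ \citep[Sec.~III.3]{G11}. Push forward again, and set $F=-\Delta V+\nabla q$. Then $V=\cS F$, and testing with $\cC\nu'$, $\nu'\in\g$, gives $[F]=\lambda$. Conversely, any admissible $F$ gives a solution of the variational problem, so $\nu$ is unique.
\end{proof}

\subsection{The coefficients}
At order zero, set
\[
(F_0,\xi_0)=\cM_r(b,0),\quad V_0=\cS F_0,\quad p_0=\I(\xi_0+\Am\cdot\dot r),\quad\Pi_0=p_0-\delta[1_{\cB_r}V_0].
\]
These quantities are linear in $\dot r$, and $\xi_0$ is the Stokesian velocity of \eqref{eq:ode}. Since $F_0$ has mean zero, $\nabla^jV_0$ and $\nabla^j\partial_tV_0$ are $\bo(\langle y\rangle^{-2-j})$, where $\langle y\rangle=1+|y|$.

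At first order, set
\begin{equation}\label{eq:first}
W=\cS_2D^0_tF_0+\cS\dv(V_0\otimes V_0),\quad(F_1,\xi_1)=\cM_r(\delta W,-D^0_t\Pi_0),\quad V_1=\cS F_1-\delta W .
\end{equation}
Applying $D_t^0$ to a quantity linear in $\dot r$ produces a term linear in $\ddot r$ and a term quadratic in $\dot r$. Therefore
\[
\xi_1=B_\delta(r)\cdot\ddot r+G_\delta(r)\cdot(\dot r,\dot r),
\]
with coefficients affine in $\delta$. For $\delta=0$ this reads $\xi_1=-\V^{-1}D^0_tp_0$, in agreement with \citet[Thm.~3]{KBR}, whose $\V$ has the opposite sign.

For the memory term, let $P\in\R^3$ be the linear momentum component of $\Pi_0$, viewed as a constant vector field. Let $Q(y)=2|y|^2\mathrm{Id}-y\otimes y$, so that $\dv Q=0$ and $\Delta Q=10\,\mathrm{Id}$. Define
\begin{equation}\label{eq:Z}
Z_\delta(r)\cdot\dot r=\frac1{6\pi}\Big(P-\frac\delta{10}\,Q*F_0\Big).
\end{equation}
This is a solenoidal affine field, because $F_0$ has mean zero. For any such field $f$, let $H(r)\cdot f$ be the second component of $\cM_r(-f,0)$. It is the velocity of the rigid body $\cB_r$ when freely suspended in the ambient flow $f$. In particular $H(r)\cdot f=f$ if $f$ is rigid. Finally, set
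\begin{equation}\label{eq:half}
h=\Df(Z_\delta\cdot\dot r),\qquad(F_{3/2},\xi_{3/2})=\cM_r(-h,0),\qquad V_{3/2}=\cS F_{3/2}+h,
\end{equation}
and
\[
\bar\xi=\xi_0+\epsilon\xi_1+\epsilon\mu^{1/2}\xi_{3/2},\qquad\bar V=V_0+\epsilon V_1+\epsilon\mu^{1/2}V_{3/2}.
\]
Then $\bar V=\bar\xi+b$ on $\partial\cB_r$, and the remainder in \eqref{eq:main} is $\zeta=\xi-\bar\xi$.

The operator $\Df$ commutes with $D^0_t$. The $C^4$ bound on $r$ therefore bounds $\xi_i,F_i,V_i$ and their first time derivatives, with all spatial derivatives on $\BB_3$, uniformly in $t,\epsilon,\delta$. It also bounds $\partial_t^2F_0$ in the same way.

\section{Comparison of the Models With and Without Memory}\label{sec:compare}

\subsection{A spherical swimmer}\label{sec:sphere}
Let $\cB$ be a homogeneous ball of radius $a<1$ and scaled mass $m>0$, with $\Am=0$ and $S=[-1,1]$. Choose $k\in C_c^\infty(0,1)$ with $k(a)=0$ and $k'(a)=-3/(2a)$, and let $\Phi_r$ be the flow of $\curl(k(|y|)\,e_3\times y)$. Then $\cB_r=\cB$. With $v_0=\dot r\,e_3$, the surface velocity is $b=-\frac32(v_0-(v_0\cdot n)n)$. This is the classical neutral squirmer.

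Outside the ball $V_0=\nabla\psi$, with $\psi=-a^3\,v_0\cdot y/(2|y|^3)$ and zero pressure, and $\xi_0=(v_0,0)$. Indeed this flow equals $v_0+b$ on the sphere, and it decays too fast to carry a force or torque. Extend $\psi$ smoothly into the ball and let $\alpha=V_0-\nabla\psi$, which is supported in $\cB$. The divergence theorem gives
\[
\int_\cB V_0=\int_{\partial\cB}y\,(v_0\cdot n)=\tfrac{4\pi}3a^3v_0,\qquad\int\alpha=\tfrac{4\pi}3a^3v_0-\int_{\partial\cB}\psi n=2\pi a^3v_0 .
\]
The field $F_0$ differs from $-\Delta\alpha$ by the gradient of a compactly supported function, so $Q*F_0=-10\int\alpha$. Hence
\begin{equation}\label{eq:sphere}
Z_\delta\cdot\dot r=\frac1{6\pi}\Big(m+\frac{2\pi}3a^3\delta\Big)\dot r\,e_3 .
\end{equation}
The factor in parentheses is the mass plus the added mass, as one expects from the linearized theory of \citet{WA}. It does not vanish at neutral buoyancy.

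\subsection{Memory cannot be omitted}
By a \emph{model with window} $\tau\geq0$ we mean any rule, possibly depending on $\epsilon$ and $\delta$, which predicts $\mathring g(t)$ from the germ along $[0,\tau]$ of the function $s\mapsto r(t-s)$. This includes every function of $r(t)$ and its derivatives.

\begin{Co}\label{co:sharp}
Fix $\tau\ge0$. For the swimmer of \S\ref{sec:sphere} there are a smooth periodic gait and constants $c_1,C_1>0$ such that, for small $\epsilon$ and all $\delta\in[0,1]$, every model with window $\tau$ satisfies
\[
\limsup_{t\to\infty}|\textnormal{prediction error}|\ge c_1\delta^{1/2}\epsilon^{3/2}-C_1\epsilon^2,
\]
either for the swimmer at rest or for all solutions with this gait that are covered by Theorem~\ref{th:main}. Consequently, for $\delta=\delta(\epsilon)$, models with window $\tau$ and asymptotic error $\bo(\epsilon^2)$ exist for all swimmers if and only if $\delta=\bo(\epsilon)$.
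\end{Co}
\begin{proof}
Take a smooth periodic $r$ with values in $[0,1]$, not identically zero, which vanishes near $[-\tau,0]$. Let $t$ be a multiple of the period. The Stokesian motion is a translation, which leaves constant fields unchanged. So \eqref{eq:frac} and an integration by parts give
\[
\Df(\dot r\,e_3)(t)=-\frac{15}{8\sqrt\pi}\,e_3\int_0^\infty s^{-7/2}r(-s)\,ds\ne0 .
\]
By \eqref{eq:sphere} and Theorem~\ref{th:main}, $|\mathring g(t)|\ge2c_1\delta^{1/2}\epsilon^{3/2}-2C_1\epsilon^2$ at all large such times. At these times the model makes the same prediction as for $r\equiv0$, where $\mathring g=0$ for the state of rest. One of the two errors is at least half the difference. This proves the bound and the necessity of $\delta=\bo(\epsilon)$. Sufficiency is immediate from \eqref{eq:main}.
\end{proof}

\subsection{Discussion}
The regressors of \citet{KBR} were derived from the form of \eqref{eq:KBR} alone. Theorem~\ref{th:main} therefore justifies them, to first order in $\epsilon$, for free swimmers in a Navier--Stokes fluid. Corollary~\ref{co:sharp} limits the proposal made there to add higher-order regressors. At a fixed density ratio, no instantaneous regressors reduce the worst-case error below order $\epsilon^{3/2}$.

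Three limits of our result should be kept in mind.
\begin{enumerate}
\item The theorem of \citet{KBR} allows any symmetry group and any linear drag. For $\delta>0$ we treat only a free body in three unbounded dimensions. Walls, net weight and planar flows are not covered.
\item We prove the reduced equation of motion and attraction to it from a ball of radius $c_0/\epsilon$. For $\delta>0$ we do not construct an invariant manifold or give a decay rate for the transient.
\item We treat the shape as an input with four bounded derivatives, and do not model how it is generated.
\end{enumerate}

\section{Conclusion}
For a free swimmer in $\R^3$, the first-order model of the perturbed Stokes regime survives the passage from linear drag to the Navier--Stokes equations. Fluid inertia enters its coefficients at order $\delta\epsilon$ and changes its form at order $\delta^{1/2}\epsilon^{3/2}$. One fractional derivative, computable from the shape history, restores an error of $\bo(\epsilon^2)$. It would be useful to estimate $H$ and $Z_\delta$ from motion data, and to extend the analysis to swimmers near a boundary.

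\appendix

\section{Appendix A --- Weak Form of the Equations of Motion}
Until the last paragraph of the paper we assume $\delta>0$, and that $\epsilon$ is small. We write $\|\cdot\|$ for the $L^2(\R^3)$ norm. Unlabeled integrals are over $\R^3$. Constants in $\lesssim$ and $\bo$ depend only on the swimmer and $K_0$, unless stated otherwise.

\subsection{Weak solutions and the relative energy}
Let $\cH_r$ be the space of solenoidal fields in $L^2(\R^3)$ which are rigid on $\cB_r$, with inner product
\[
\ip\phi\psi=\mu\int_{\cF_r}\phi\cdot\psi+\epsilon\langle\I\zeta_\phi,\zeta_\psi\rangle .
\]
For $\phi\in\cH_r\cap H^1$, Sobolev's inequality gives
\begin{equation}\label{eq:sob}
|\zeta_\phi|+\|\phi\|_{L^2(\BB_2)}\lesssim\|\phi\|_{L^6}\lesssim\|\nabla\phi\| .
\end{equation}
A \emph{test field} is a locally Lipschitz $\phi(t,y)$ with $\phi(t)\in\cH_{r(t)}$, such that $\phi$ is bounded in $H^1\cap W^{1,\infty}$ and $D_t\phi$ is bounded in $L^2$, locally in time. A \emph{comparison field} is a field $\bar u$ for which $\bar u-b$ is a test field. We call $\zeta_{\bar u-b}$ its \emph{rigid part}. Given $\bar u$, put $w=u-\bar u$, $\bar p=\I(\zeta_{\bar u-b}+\Am\cdot\dot r)$, and
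\begin{align*}
\Lambda(\phi)&=\mu\int_{\cF_r}(D_t\bar u+u\cdot\nabla\bar u)\cdot\phi+2\int_{\cF_r}\nabla^s\bar u:\nabla^s\phi+\epsilon\langle D_t\bar p,\zeta_\phi\rangle,\\
\Gamma(\nu,\nu')&=\langle\dot\I\nu,\nu'\rangle-\langle\I\nu,\ad_\xi\nu'\rangle-\langle\I\nu',\ad_\xi\nu\rangle .
\end{align*}
Since $\ad_{\zeta_w}\zeta_w=0$, we have $|\Gamma(\zeta_w,\zeta_w)|\lesssim|\zeta_w|^2$ whenever the rigid part of $\bar u$ is $\bo(1)$.

For a smooth solution, multiplying \eqref{eq:NS} by $\phi$ or by $w$ and using the transport theorem gives the following relations, the second with equality:
\begin{gather}
\frac d{dt}\ip w\phi+\int\nabla w:\nabla\phi=\mu\int_{\cF_r}w\cdot(D_t\phi+u\cdot\nabla\phi)+\epsilon\langle\I\zeta_w,D_t\zeta_\phi\rangle-\Lambda(\phi),\label{eq:W}\\
\frac12\frac d{dt}\ip ww+\|\nabla w\|^2\le-\Lambda(w)-\frac\epsilon2\Gamma(\zeta_w,\zeta_w).\label{eq:E}
\end{gather}

\begin{Def}\label{def:weak}
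A \emph{solution} is a field $u\in L^2_{\rm loc}([0,\infty);H^1)$, weakly continuous in $L^2$, with $u-b\in\cH_{r(t)}$ and $\xi=\zeta_{u-b}$, such that the following hold for $\bar u=b$. Equation \eqref{eq:W} holds for all test fields. Inequality \eqref{eq:E} holds when integrated over $[s,t]$, for $s=0$ and almost every $s>0$, and for all $t\ge s$.
\end{Def}

Both relations then hold for every comparison field. To see this, replace $\bar u$ by $\bar u+\psi$. This adds to $\Lambda$ the functional
\[
\Lambda_\psi(\phi)=\mu\int_{\cF_r}(D_t\psi+u\cdot\nabla\psi)\cdot\phi+\int\nabla\psi:\nabla\phi+\epsilon\langle D_t(\I\zeta_\psi),\zeta_\phi\rangle ,
\]
and \eqref{eq:W} is preserved by the transport theorem. Moreover \eqref{eq:W} and the transport theorem give, respectively,
\begin{align*}
\tfrac d{dt}\ip w\psi+2\textstyle\int\nabla w:\nabla\psi&=\Lambda_\psi(w)-\Lambda(\psi)-\epsilon\Gamma(\zeta_w,\zeta_\psi),\\
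\tfrac12\tfrac d{dt}\ip\psi\psi+\|\nabla\psi\|^2&=\Lambda_\psi(\psi)-\tfrac\epsilon2\Gamma(\zeta_\psi,\zeta_\psi).
\end{align*}
Subtracting the first from \eqref{eq:E} and adding the second yields \eqref{eq:E} for $w-\psi$.

For $\bar u=b$, \eqref{eq:sob} gives $|\Lambda(w)|\lesssim\|\nabla w\|+\epsilon\|\nabla w\|^2$. Hence
\begin{equation}\label{eq:crude}
\tfrac d{dt}\ip ww+\|\nabla w\|^2\lesssim1\qquad(w=u-b).
\end{equation}

\subsection{Existence}
\begin{Prop}\label{prop:exist}
For small $\epsilon$, every $\delta\in(0,1]$ and every $u(0)\in b(0)+\cH_{r(0)}$, there is a solution on $[0,\infty)$.
\end{Prop}
\begin{proof}
We adapt the classical construction of \citet{Ler}. Take $\bar u=b$ and work on $[0,T]$; a diagonal argument then gives all times. Constants here may depend on $T,\epsilon,\delta$ and $u(0)$.

\emph{A damped problem.} For $j\in\mathbb N$, add $j^{-1}\int_{\cF_r}|w|^2w\cdot\phi$ to the left side of \eqref{eq:W}. Apply the Galerkin method with the fields $\cC\nu$, $\nu\in\g$, and $(\Phi_{r(t)})_*\psi_i$, where the $\psi_i$ span a dense subspace of the solenoidal fields in $C_c^\infty(\R^3\setminus\cB)$. The approximations satisfy \eqref{eq:crude} with the damping term included. This bounds $w$ in $L^\infty L^2\cap L^2H^1$ and $j^{-1/4}w$ in $L^4L^4$.

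For each basis field $\phi$ the functions $\ip w\phi$ are equicontinuous. A subsequence therefore converges weakly in $L^2$, uniformly in $t$. It follows that $\xi$ converges uniformly and, by Rellich's theorem, that $w$ converges strongly in $L^2L^2_{\rm loc}$. The limit $w_j$ solves the damped equation for basis fields, and by density for compactly supported test fields. General test fields are reached by cutting off on large annuli fixed in the world frame and correcting the divergence with the Bogovskii operator.

\emph{Energy equality.} Pull $w_j-\cC\zeta_{w_j}$ back by the world-frame flow of $\cC\xi+b$. This flow preserves volume, follows the body, is $C^1$ in time, and is the identity far away. We obtain an equation on fixed spaces, with a $C^1$ family of inner products. Because $w_j\in L^4L^4$, its right side lies in $L^2H^{-1}+L^{4/3}L^{4/3}$. Mollification in time, as in \citet{Lio}, now allows testing with $w_j$. So $w_j$ satisfies \eqref{eq:E} on every interval $[s,t]$.

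\emph{No energy escapes to infinity.} Work in the world frame, write $u=w_j+b$, and choose $\rho$ with $g(t)\BB_1\subset\BB_\rho$ for all $j$ and $t\le T$. Let $\cC_\rho$ be $\cC$ dilated by $\rho$. Test with $(1-\cC_\rho)\PP\psi$, where $\psi\in C_c^\infty(\{|x|>4\rho\})$. On such $\psi$ the operator $\cC_\rho\PP$ has a smooth kernel which is $\bo(|x|^{-3})$ with all derivatives. Hence, for $|x|>4\rho$,
\[
\mu\partial_t(u+z)-\Delta u+\PP\big(\mu\dv(u\otimes u)+j^{-1}|u|^2u\big)=z',
\]
where $|z|+|\nabla z|\lesssim|x|^{-3}$, and $|z'|\le k_j(t)|x|^{-3}$ with $k_j$ bounded in $L^1(0,T)$. The correction $z$ plays the role of the harmonic pressure of \citet{Wolf}.

Multiply by $\vartheta_R(u+z)$, where $\vartheta_R(x)=\vartheta(x/R)^2$ is smooth, zero on $\BB_R$, and one outside $\BB_{2R}$. The initial term and the terms containing $z$ or $z'$ tend to zero as $R\to\infty$, uniformly in $j$. Of the remaining terms, the viscous one is nonnegative up to $\bo(1/R)$. The convective term and its pressure contribute $\bo(R^{-1}\|u\|^3_{L^3L^3})=\bo(1/R)$. The damping term is nonnegative up to $\bo(R^{-3/4})$, because
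\[
\|\PP(\vartheta_Ru)-\vartheta_Ru\|_{L^4}\lesssim\|u\cdot\nabla\vartheta_R\|_{L^{12/7}}\lesssim R^{-3/4}\|u\| .
\]
Thus $\sup_{j,t}\int_{|x|>2R}|u|^2\to0$.

\emph{Passage to the limit.} The compactness argument above applies to $(w_j)$, and the damping tends to zero in $L^{4/3}L^{4/3}$. The limit satisfies \eqref{eq:W}. By the tail estimate the convergence is strong in $L^2L^2$. Along a subsequence it is therefore strong in $L^2$ at almost every time $s$, and trivially at $s=0$. Lower semicontinuity gives \eqref{eq:E} on $[s,t]$.
\end{proof}

\section{Appendix B --- Reduction Without a Spectral Gap}
We compare the solution with a flow on all of $\R^3$, driven by forces inside the body. These forces are carried along the \emph{true} trajectory $g(t)$. This matters because any approximate trajectory may eventually drift away from the true one, and leave its wake in the wrong place.

Fix a solution and $0<T\le\infty$. Until the proof of Theorem~\ref{th:main} we assume
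\begin{equation}\label{eq:H}
\cX(t):=\delta^{1/2}\|u(t)\|+|\xi(t)|\le1/\epsilon\quad\text{for }0\le t\le T .
\end{equation}
Extend $g$ to $t<0$ by setting $\xi=\xi_0$ there. For a nonnegative function $f(t)$, the symbol $\sz f$ has either of two meanings:
\[
\sz f=\operatorname*{ess\,sup}_{t\le T}f(t),\qquad\text{or, if }T=\infty,\qquad\sz f=\operatorname*{ess\,lim\,sup}_{t\to\infty}f(t).
\]
Each estimate is proved first with the former meaning and then, by the same lines, with the latter. In the second reading, the first supplies the integrable majorants which let us move $\sz\cdot$ inside integrals over the past, by Fatou's lemma. Put
\[
\eta=\sz{|\xi-\xi_0|},\qquad\theta=\epsilon^2+\epsilon\eta .
\]
By \eqref{eq:H}, $\theta\lesssim1$.

\subsection{The unsteady Stokes operator in a moving frame}
The Oseen kernel has the form $K_\sigma(x)=\sigma^{-3/2}K(x/\sqrt\sigma)$, where $K$ is smooth and even, and $|\nabla^jK|\lesssim\langle x\rangle^{-3-j}$ \citep[Ch.~11]{LR}. Its Fourier transform is $e^{-|k|^2}(\mathrm{Id}-k\otimes k/|k|^2)$. The averages of $\mathrm{Id}-n\otimes n$ and $(n\cdot x)^2(\mathrm{Id}-n\otimes n)$ over unit vectors $n$ are $\frac23\mathrm{Id}$ and $\frac2{15}Q(x)$. Hence
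\begin{equation}\label{eq:taylor}
K(x)=(4\pi)^{-3/2}\big(\tfrac23\mathrm{Id}-\tfrac1{10}Q(x)\big)+\bo(|x|^4),
\end{equation}
and this expansion may be differentiated. Since $\nabla K(0)=0$, we also have
\begin{equation}\label{eq:kernel}
|\nabla K_\sigma(x)|\lesssim\frac{|x|}{(\sigma+|x|^2)^{5/2}},\qquad\sup_x\int_0^\infty\sigma|\nabla K_\sigma(x)|\,d\sigma\lesssim1 .
\end{equation}

Let $\gamma(t,s)=g(t)^{-1}g(t-s)$ and $f^t(s)=\gamma(t,s)_*f(t-s)$, for vector or tensor fields $f$. Then $\partial_sf^t=-(D_tf)^t$. The operator
\[
\cT f(t)=\int_0^\infty K_\sigma*f^t(\mu\sigma)\,d\sigma
\]
satisfies $(\mu D_t-\Delta)\cT f=\PP f$. Below, $s$ and $\sigma$ are always related by $s=\mu\sigma$. A smooth mean-zero field supported in $\BB_1$ will be written as $\dv N$, with $N$ smooth, supported in $\BB_1$, and depending linearly on the field.

\begin{Lem}\label{lem:T}
(a) If $|\nabla^jN|+|\nabla^j\partial_tN|\lesssim\langle y\rangle^{-4-j}$ for $j\le4$, then
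\[
\sz{\|(\cT-\cS)\dv N\|_{W^{3,\infty}(\R^3)}}\lesssim\mu(1+\eta).
\]
(b) With remainders measured by $\sz{\|\cdot\|_{W^{3,\infty}(\BB_3)}}$,
\begin{align*}
\cT F_0&=V_0-\mu\cS_2D^0_tF_0-\frac{\mu^{3/2}}{60\pi}\Df(Q*F_0)+\bo(\mu^2+\mu\eta),\\
\cT F_1&=\cS F_1+\frac{\mu^{1/2}}{6\pi}\Df P+\bo(\mu+\eta).
\end{align*}
\end{Lem}
\begin{proof}
In each remainder, spatial derivatives can be placed on the source, so we estimate only the values.

\emph{Proof of (a).} Let $L=1+\sup_{[t-1,t]}|\xi|$, so that $\sz L\lesssim1+\eta$. For $s\le1/L$ the motion $\gamma(t,s)$ displaces the origin by at most $1$, and so $|N^t(s)-N(t)|\lesssim Ls\langle y\rangle^{-4}$. By \eqref{eq:kernel}, these $s$ contribute $\bo(\mu L)$ to $\int\nabla K_\sigma*(N^t(s)-N(t))\,d\sigma$. The others contribute at most a constant times $\int_{1/(\mu L)}^\infty\sigma^{-2}d\sigma=\mu L$.

\emph{Replacing $\gamma$ by $\gamma_0$ in (b).} Write $F_0=\dv N$, $\gamma y=Oy+z$ and $\gamma_0y=O_0y+z_0$. Integrating $\partial_s\gamma=-\gamma\,\xi(t-s)$ gives
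\[
|z_0|\lesssim s,\qquad\sz{|O-O_0|}\lesssim\eta s,\qquad\sz{|z-z_0|}\lesssim\eta s(1+s).
\]
For $\sigma\le1$, boundedness of $e^{\sigma\Delta}\PP$ on $H^5$ shows that the replacement changes each integrand by $\bo(\eta\mu)$. For $\sigma\ge\mu^{-2}$, the integrands for $F_0$ and $F_1$ are $\bo(\sigma^{-2})$ and $\bo(\sigma^{-3/2})$ along any trajectory. They contribute $\bo(\mu^2)$ and $\bo(\mu)$.

For $1\le\sigma\le\mu^{-2}$, first replace $z$ by $z_0$ and then $O$ by $O_0$. For $F_0$, the first step uses $|\nabla^2K_\sigma|\lesssim\sigma^{-5/2}$, and the second uses $|\nabla K_\sigma(x)|\lesssim\sigma^{-5/2}(1+s)$ for $|x|\lesssim1+s$. For $F_1$, they use $|\nabla K_\sigma|\lesssim\sigma^{-2}$ and $|K_\sigma|\lesssim\sigma^{-3/2}$. The resulting errors are bounded, respectively, by constants times
\[
\eta\int_1^{\mu^{-2}}\sigma^{-5/2}s(1+s)\,d\sigma\lesssim\mu\eta,\qquad\eta\int_1^{\mu^{-2}}\big(\sigma^{-2}s(1+s)+\sigma^{-3/2}s\big)d\sigma\lesssim\eta .
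\]
For the rest of the proof, $f^t$ and $\cT$ are formed with $\gamma_0$.

\emph{Expansion for $F_0$.} Let $\varrho(s)=N^t(s)-N+sD^0_tN$. Then
\[
\cT F_0=V_0-\mu\cS_2D^0_tF_0+\int_0^\infty K_\sigma*\dv\varrho(s)\,d\sigma .
\]
In the last integral, replace $K_\sigma$ by its quadratic Taylor polynomial from \eqref{eq:taylor}. The constant term contributes nothing. Convolution with $Q$ commutes with rigid motions, so the quadratic term contributes
\[
-\frac{(4\pi)^{-3/2}}{10}\,\mu^{3/2}\,\frac{4\sqrt\pi}3\,\Df(Q*F_0)=-\frac{\mu^{3/2}}{60\pi}\Df(Q*F_0).
\]
The gradient of the Taylor remainder is $\bo(\sigma^{-5/2}|x|\min(1,|x|^2/\sigma))$. For $s\le1$, $\varrho(s)$ has bounded support and $L^1$ norm $\bo(s^2)$. For $s\ge1$, it is the sum of a term of norm $\bo(1)$ supported within distance $\bo(s)$, and a term of norm $\bo(s)$ supported in $\BB_1$. The error is thus at most a constant times
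\[
\mu^2\int_0^\infty\sigma^{-1/2}\min(1,\sigma^{-1})\,d\sigma+\mu\int_0^\infty\sigma^{-3/2}\min(1,\mu^2\sigma)\,d\sigma\lesssim\mu^2 .
\]

\emph{Expansion for $F_1$.} We have $(\cT-\cS)F_1=\int K_\sigma*(F_1^t(s)-F_1)\,d\sigma$, and
\[
|K_\sigma(x)-K_\sigma(0)|\lesssim\sigma^{-3/2}\min(1,|x|^2/\sigma).
\]
The source $F_1^t(s)-F_1$ has $L^1$ norm $\bo(\min(s,1))$ and is supported within distance $\bo(1+s)$. Replacing $K_\sigma$ by $K_\sigma(0)$ therefore costs the two integrals just computed, divided by $\mu$. This is $\bo(\mu)$.

By \eqref{eq:first}, $\int F_1=-D^0_tP$. Hence $\int(F_1^t(s)-F_1)=\partial_s\varrho_P(s)$, where $\varrho_P=P^t(s)-P+sD^0_tP$. Integrating by parts in $s$, the main term is
\[
\mu^{1/2}\,\tfrac23(4\pi)^{-3/2}\,\tfrac32\int_0^\infty s^{-5/2}\varrho_P\,ds=\frac{\mu^{1/2}}{6\pi}\Df P .\qedhere
\]
\end{proof}

\subsection{The comparison field}
\begin{Prop}\label{prop:comp}
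Assume \eqref{eq:H}. There is a comparison field $\bar u$ on $[0,T]$, with rigid part $\bar\xi$, such that $\|\bar u\|+\|\bar u\|_{L^3}\lesssim\delta^{-1/4}$ and
\begin{equation}\label{eq:res}
\Lambda(\phi)=\int\cR\cdot\phi-\mu\int_{\cF_r}(w\cdot\nabla\phi)\cdot\bar u\qquad\text{for }\phi\in\cH_r\cap H^1 .
\end{equation}
Here $\cR$ is supported in $\BB_2$, has mean zero, and satisfies $\sz{\|\cR\|}\lesssim\theta$. If $r$ is constant for $t\le0$, then $\bar u(0)=0$.
\end{Prop}
\begin{proof}
\emph{The force.} Let $\bar p=\I(\bar\xi+\Am\cdot\dot r)$ and $\Pi=\bar p-\delta[1_{\cB_r}\bar V]$. Then $\Pi-\Pi_0$ and its time derivative are $\bo(\epsilon)$. Let $J$ and $J_0$ be the first components of $\cM_r(0,\Pi)$ and $\cM_r(0,\Pi_0)$. Define
\[
F_2=\epsilon(D^0_tJ_0-D_tJ),\qquad F=F_0+\epsilon F_1+\epsilon\mu^{1/2}F_{3/2}+F_2 .
\]
These fields are supported in $\cB_r$. Since $F_2=\epsilon D^0_t(J_0-J)-\epsilon\cL_{\xi-\xi_0}J$, and $[F_1]=-D^0_t\Pi_0$, we have
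\begin{equation}\label{eq:F}
\sz{\|F_2\|_{H^5}}\lesssim\theta,\qquad[F]=-\epsilon D_t\Pi .
\end{equation}

\emph{A flow on the whole space.} Let $Y=H^3\cap W^{3,\infty}$. Use $\|\nabla K_\sigma\|_{L^1}\lesssim\sigma^{-1/2}$ for $\sigma\le1$ and $\|\nabla K_\sigma\|\lesssim\sigma^{-5/4}$ for $\sigma\ge1$. Young's inequality gives
\begin{equation}\label{eq:young}
\sz{\|\cT\dv N\|_{W^{3,\infty}}}\lesssim\sz{\|N\|_Y},\qquad\sz{\|\cT\dv N\|_{H^3}}\lesssim\sz{\|N\|_{H^3}+\|N\|_{W^{3,1}}}.
\end{equation}
For $f$ supported in a unit ball with $\|f\|_{H^5}\le1$, we similarly have
\begin{equation}\label{eq:heat}
\|K_\sigma*f\|_{W^{3,\infty}}\lesssim\langle\sigma\rangle^{-3/2},\quad\|K_\sigma*f\|_Y\lesssim\langle\sigma\rangle^{-3/4},\quad\|\partial_\sigma K_\sigma*f\|_Y\lesssim\sigma^{-7/4}\ \ (\sigma\ge1).
\end{equation}

The field $F+\epsilon D_tJ$ has mean zero and is bounded with all spatial derivatives. By \eqref{eq:young}, its image under $\cT$ is $\bo(1)$ in $Y$. To estimate $\cT(\epsilon D_tJ)$, split the integral at $\sigma=1/\delta$. By \eqref{eq:H}, $\epsilon D_tJ=\bo(1)$, so the first part is $\bo(\delta^{-1/4})$ in $Y$. In the second part, use $(\epsilon D_tJ)^t(\mu\sigma)=-\delta^{-1}\partial_\sigma\big(J^t(\mu\sigma)\big)$ and integrate by parts. By \eqref{eq:heat} the result is $\bo(\delta^{-1}\delta^{3/4})$. Thus $\|\cT F\|_Y\lesssim\delta^{-1/4}$.

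By \eqref{eq:young}, the map $(U,U')\mapsto\cT\dv(U\otimes U')$ is a bounded bilinear map on $L^\infty((-\infty,T);Y)$. Since $\mu\delta^{-1/4}\le\epsilon$, the contraction principle gives a solution of
\[
U=\cT F-\mu\cT\dv(U\otimes U),\qquad\|U\|_Y\lesssim\delta^{-1/4}.
\]
In particular $\mu\|U\|_Y\lesssim\epsilon$, and
\begin{equation}\label{eq:U}
\mu D_tU-\Delta U=\PP\big(F-\mu\dv(U\otimes U)\big).
\end{equation}

\emph{Expansion near the body.} Write
\[
U-V_0=(\cT-\cS)F_0+\cT(F-F_0)-\mu\cT\dv(U\otimes U),
\]
and let $A=\sz{\|U-V_0\|_{W^{3,\infty}}}<\infty$. Lemma~\ref{lem:T}(a) and \eqref{eq:F}--\eqref{eq:heat} give $A\lesssim\epsilon(1+\eta)+\epsilon(1+A)$. Hence $A\lesssim\epsilon(1+\eta)$, and therefore
\begin{equation}\label{eq:quad}
\mu\sz{\|U\otimes U-V_0\otimes V_0\|_Y}\lesssim\epsilon A\lesssim\theta .
\end{equation}
By \eqref{eq:young} and Lemma~\ref{lem:T}(a), it follows that
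\[
\mu\cT\dv(U\otimes U)=\mu\cS\dv(V_0\otimes V_0)+\bo(\theta).
\]
Now apply Lemma~\ref{lem:T}(b) to $F_0$ and $F_1$, Lemma~\ref{lem:T}(a) to $F_{3/2}$, and \eqref{eq:heat} to $F_2$. By \eqref{eq:Z}, the two fractional terms add up to $\epsilon\mu^{1/2}h$. Comparing with \eqref{eq:first} and \eqref{eq:half}, the difference $d=U-\bar V$ satisfies
\[
\sz{\|d\|_{W^{3,\infty}(\BB_3)}}\lesssim\theta .
\]

We also need a time derivative of $d$. Since $\Delta h=0$, the definitions give
\[
\mu D^0_tV_0-\Delta\bar V=\PP\big(F-F_2-\mu\dv(V_0\otimes V_0)\big).
\]
Subtracting this from \eqref{eq:U},
\[
\mu D_td=\Delta d+\PP\big(F_2-\mu\dv(U\otimes U-V_0\otimes V_0)\big)-\mu(D_t\bar V-D^0_tV_0).
\]
The middle term is $\bo(\theta)$ in $H^2\subset L^\infty$, by \eqref{eq:F} and \eqref{eq:quad}. The last is $\bo(\mu(\epsilon+\eta))$ on $\BB_3$. As $\mu|\xi|\le1$, we conclude that $\sz{\|\mu\partial_td\|_{L^\infty(\BB_3)}}\lesssim\theta$.

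\emph{Correction at the boundary.} Let $\tilde U=U-\cC d$, which equals $\bar V$ on $\BB_1$. It satisfies \eqref{eq:U} with $F$ replaced by $F+\cR$, where
\[
\cR=(\Delta-\mu D_t)\cC d+\mu\dv(\tilde U\otimes\tilde U-U\otimes U).
\]
The preceding bounds give $\sz{\|\cR\|}\lesssim\theta$. The field $\cR$ is supported in $\BB_2$. It has mean zero, since compactly supported solenoidal fields do. Define $\bar u=\tilde U$ in $\cF_r$ and $\bar u=\bar\xi+b$ in $\cB_r$. The two definitions agree on $\partial\cB_r$, so $\bar u$ is a comparison field with the stated bounds. If $r$ is constant for $t\le0$, every field in the construction vanishes for $t\le0$.

\emph{The residual.} Note that $\zeta_w=\xi-\bar\xi=\zeta$. Test the equation for $\tilde U$ with $\phi$, and use $\nabla^s\phi=0$ in the body. This gives
\[
\Lambda(\phi)=\int\cR\cdot\phi+\langle[F]+\epsilon D_t\bar p,\zeta_\phi\rangle-\mu\int_{\cB_r}(D_t\bar V+\bar V\cdot\nabla\bar V)\cdot\phi+\mu\int_{\cF_r}(w\cdot\nabla\tilde U)\cdot\phi .
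\]
The boundary moves with velocity $\xi+b=\bar V+\zeta$, and $\bar V\cdot(\bar V\cdot\nabla\zeta_\phi)=0$. The transport theorem and integration by parts therefore give
\begin{align*}
\int_{\cB_r}(D_t\bar V+\bar V\cdot\nabla\bar V)\cdot\phi&=\langle D_t[1_{\cB_r}\bar V],\zeta_\phi\rangle-\int_{\partial\cB_r}(\bar V\cdot\phi)(\zeta\cdot n),\\
\int_{\cF_r}(w\cdot\nabla\tilde U)\cdot\phi&=-\int_{\cF_r}(w\cdot\nabla\phi)\cdot\bar u-\int_{\partial\cB_r}(\bar V\cdot\phi)(\zeta\cdot n).
\end{align*}
The boundary terms cancel in $\Lambda$. The wrenches add up to $[F]+\epsilon D_t\Pi$, which is zero by \eqref{eq:F}. This proves \eqref{eq:res}.
\end{proof}

\subsection{Attraction}
Dissipation does not control the energy of long waves. Following the Fourier splitting idea of \citet{Sch}, we estimate those waves separately. We do so by duality, making the test field constant near the body through a cutoff of its vector potential. Cutoffs of this kind are used for small bodies by \citet{HI}.

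\begin{Th}\label{th:attr}
Assume \eqref{eq:H} and that $\epsilon$ is small. Let $w=u-\bar u$, with $\bar u$ from Proposition~\ref{prop:comp}, and let $X=\delta^{1/2}\|w\|+|\zeta|$. Then $\sup_{[0,T]}X\lesssim X(0)+\epsilon^2$. If $T=\infty$, then also $\limsup_{t\to\infty}X\lesssim\epsilon^2$.
\end{Th}
\begin{proof}
Set $X_0=X(0)$ in the first reading of $\sz\cdot$ and $X_0=0$ in the second. Extend $w$, $\zeta$ and $X$ by zero to $t<0$. Let $M\ge1$ be a constant to be chosen; implied constants are independent of $M$. Put
\[
\ell=M/\delta,\qquad\Xl=\delta^{1/2}\|e^{\ell\Delta}w\|,\qquad\cD(t)^2=\frac1{M\epsilon}\int_{t-M\epsilon}^t\|\nabla w\|^2 .
\]

\emph{Energy estimate.} By \eqref{eq:res} and \eqref{eq:sob},
\[
|\Lambda(w)|\lesssim\|\cR\|\,\|\nabla w\|+\mu\|\bar u\|_{L^3}\|\nabla w\|^2\lesssim\|\cR\|\,\|\nabla w\|+\epsilon\|\nabla w\|^2 .
\]
The energy $E=\ip ww$ is comparable to $\epsilon X^2$, and \eqref{eq:E} gives $\dot E+\|\nabla w\|^2\lesssim\|\cR\|^2$. Since $1-e^{-2\ell|k|^2}\le2\ell|k|^2$, Plancherel's theorem and \eqref{eq:sob} give $X^2\lesssim\Xl^2+M\|\nabla w\|^2$. Hence, for some $c>0$,
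\[
\dot E+\frac c{M\epsilon}E+\frac12\|\nabla w\|^2\lesssim\|\cR\|^2+\frac1M\Xl^2 .
\]
This holds in integrated form from time $0$ and from almost every later time, which suffices for the use of the integrating factor $e^{ct/(M\epsilon)}$. We obtain
\begin{equation}\label{eq:high}
\sz X+\sz\cD\lesssim X_0+M^{1/2}\theta+\sz\Xl .
\end{equation}
The right side is finite by \eqref{eq:H}.

\emph{A test field for long waves.} Fix $t_1\le T$ and a solenoidal $\psi$ with $\|\psi\|=1$. For $0\le t\le t_1$ put $\kappa=\ell+(t_1-t)/\mu\ge1$. Let $\varphi$ be the world-frame field $e^{\kappa\Delta}\psi$, expressed in the body frame. Then
\[
\mu D_t\varphi=-\Delta\varphi,\qquad\|\nabla^j\varphi\|_{L^\infty}\lesssim\kappa^{-3/4-j/2}.
\]
Let $\varphi_0(t)=\varphi(t,0)$, $\varphi'=\cC(\varphi-\varphi_0)$ and $\phi=\varphi-\varphi'$. Then $\phi$ is a test field with $\zeta_\phi=\varphi_0$. The field $\varphi'$ depends linearly on $\nabla\varphi|_{\BB_3}$, and $D_t\varphi_0=(D_t\varphi+v\cdot\nabla\varphi)(t,0)$. Using $\epsilon|\xi|\le1$, we find
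\[
\|\varphi'\|_{W^{1,\infty}}+\|\mu D_t\varphi'\|_{L^\infty}+\|\nabla\phi\|_{L^\infty}\lesssim\kappa^{-5/4},\qquad\epsilon|D_t\zeta_\phi|\lesssim\delta^{-1}\kappa^{-7/4}+\kappa^{-5/4}.
\]

Insert $\phi$ in \eqref{eq:W}, and use \eqref{eq:res}. The terms are estimated as follows.
\begin{itemize}
\item We have $\mu\int w\cdot D_t\varphi=\int\nabla w:\nabla\varphi$. So only integrals over $\BB_2$ remain in $\mu\int_{\cF_r}w\cdot D_t\phi-\int\nabla w:\nabla\phi$, and they are $\bo(\kappa^{-5/4}\|\nabla w\|)$ by \eqref{eq:sob}.
\item The two convective terms are $\bo(\kappa^{-5/4}\|w\|)$, since $\mu(\|u\|+\|\bar u\|)\lesssim1$.
\item Since $\cR$ has mean zero and is supported in $\BB_2$, $\int\cR\cdot\phi=\bo(\kappa^{-5/4}\|\cR\|)$.
\end{itemize}
Together with the bound on $D_t\zeta_\phi$, this gives
\begin{equation}\label{eq:dual}
\Big|\frac d{dt}\ip w\phi\Big|\lesssim\kappa^{-5/4}\big(\|\nabla w\|+\|w\|+\|\cR\|\big)+\delta^{-1}\kappa^{-7/4}|\zeta| .
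\end{equation}
Directly from the definition of the inner product,
\[
\frac{\delta^{1/2}}\mu\ip w\phi=\delta^{1/2}\int w\cdot\varphi+\bo(\delta^{-1/2}\kappa^{-3/4}X),\qquad\delta^{-1/2}\kappa^{-3/4}\le M^{-3/4}.
\]

\emph{Estimate of the long waves.} Integrate \eqref{eq:dual} over $[0,t_1]$, multiply by $\delta^{1/2}/\mu$, and take the supremum over $\psi$. The result is
\[
\Xl(t_1)\lesssim I(t_1)+M^{-3/4}X(t_1)+\int_\ell^{\ell+t_1/\mu}\Big(\kappa^{-5/4}\big(\|\nabla w\|+X+\|\cR\|\big)+\delta^{-1/2}\kappa^{-7/4}X\Big)d\kappa ,
\]
where the integrand is evaluated at $t=t_1-\mu(\kappa-\ell)$, and
\[
I(t_1)=\delta^{1/2}\|e^{(\ell+t_1/\mu)\Delta}w(0)\|+\delta^{-1/2}(\ell+t_1/\mu)^{-3/4}X(0).
\]
We have $I\lesssim X(0)$, and $I(t_1)\to0$ as $t_1\to\infty$. To handle $\|\nabla w\|$, split the $\kappa$-axis into intervals of length $\ell$. These correspond to time intervals of length $\mu\ell=M\epsilon$, so Cauchy--Schwarz gives
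\[
\int\kappa^{-5/4}\|\nabla w\|\,d\kappa\le\ell^{-1/4}\sum_{i\ge0}(i+1)^{-5/4}\cD(t_1-iM\epsilon).
\]
Since $\ell\ge M$, we conclude that
\begin{equation}\label{eq:low}
\sz\Xl\lesssim X_0+M^{-1/4}\big(\sz X+\sz\cD+\theta\big).
\end{equation}

\emph{Conclusion.} Substitute \eqref{eq:low} in \eqref{eq:high}, and fix $M$ large enough to absorb $\sz X+\sz\cD$. This gives $\sz X\lesssim X_0+\theta$. Finally $\bar\xi-\xi_0=\bo(\epsilon)$, so $\theta\lesssim\epsilon^2+\epsilon\sz X$. For small $\epsilon$ we get $\sz X\lesssim X_0+\epsilon^2$.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{th:main}]
Let $\delta>0$. We must verify \eqref{eq:H} with $T=\infty$. Proposition~\ref{prop:comp} gives $|X-\cX|\lesssim1$. So whenever \eqref{eq:H} holds up to time $T$, Theorem~\ref{th:attr} improves it to
\[
\cX\le C_2(\cX(0)+1)\quad\text{on }[0,T],
\]
with $C_2\geq1$ independent of $T$. On the other hand, \eqref{eq:crude} gives
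\[
\cX(t)\le C_3(\cX(s)+1)\quad\text{for }s\le t\le s+\epsilon,
\]
for $s=0$ and almost every $s>0$. Choose $c_0$ and $\epsilon_0$ so that $C_3\big(C_2(c_0/\epsilon+1)+1\big)\le1/\epsilon$ for $\epsilon\le\epsilon_0$. Then \eqref{eq:H} holds with $T=\epsilon$, and if it holds up to $T$ it holds up to $T+\epsilon/2$. Hence it holds with $T=\infty$.

Theorem~\ref{th:attr} now gives $\limsup|\zeta|\lesssim\epsilon^2$. For a start from rest, $u(0)=\bar u(0)=0$. Then $X(0)=0$, and $|\zeta|\lesssim\epsilon^2$ at all times.

It remains to treat $\delta=0$. Here $\V\xi_1=-D^0_tp_0$, so \eqref{eq:ode} becomes
\[
\epsilon D_t(\I\zeta)+\V\zeta=\epsilon(D^0_tp_0-D_t\bar p)=\bo(\epsilon^2+\epsilon|\zeta|).
\]
Pair this with $\zeta$ and use $|\Gamma(\zeta,\zeta)|\lesssim|\zeta|^2$. For small $\epsilon$ we get $\epsilon\frac d{dt}\langle\I\zeta,\zeta\rangle+c|\zeta|^2\lesssim\epsilon^4$, and both assertions follow from Gr\"onwall's lemma.
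\end{proof}

\end{document}
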